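# SUPERPOLYNOMIAL LOWER BOUNDS FOR PENALTY CONTINUATION IN POLYNOMIAL CHEBYSHEV APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.**

The minimizers of the quadratic penalty function of a linear $\ell_\infty$ problem form a piecewise linear path, along which the finite algorithm of Pınar and Elhedhli reduces a parameter $t$. We study this path for unweighted polynomial approximation. For every $C$ there is a fixed degree such that, for infinitely many $m$, suitable data on $m$ equally spaced points give a path with more than $m^C$ pieces. In exact arithmetic, and from any initial $t$ prescribed before the data, the algorithm's bisection rule can be forced to make as many reductions. If the points may be clustered and the degree may grow, both numbers can be exponential in $m$, and the path stays exponentially long when the data are changed by one percent. For freely chosen points, deciding whether a given constraint is violated at a penalty minimizer is P-complete.

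*AMS subject classification:* 65K05, 65D10, 90C60.

*Key words:* Chebyshev approximation, quadratic penalty functions, continuation, lower bounds, orthogonal polynomials.

## 1 Introduction.

This paper concerns the worst-case behaviour of penalty continuation on the problem

$$[\text{CHEB}]\qquad \min_{p\in\Pi_n}\ \max_{i=1,\dots,m}|p(\tau_i)-b_i|,$$

where $\Pi_n$ is the space of real polynomials of degree less than $n$ and the nodes $\tau_i$ are distinct real numbers. The associated quadratic penalty function is

$$F(p,y,t)=ty+\frac12\sum_i\big(p(\tau_i)-y-b_i\big)_+^2+\frac12\sum_i\big(b_i-p(\tau_i)-y\big)_+^2 .$$

Building on Madsen and Nielsen [11] and Pınar [15], Pınar and Elhedhli [16] solved general $\ell_\infty$ problems by minimizing $F$ for a decreasing sequence of values of $t$. They proved finite termination, and their random test problems needed few reductions of $t$. On [CHEB] with equally spaced nodes, however, their code was about ten times slower than that of Barrodale and Phillips [3], which benefits from sign alternation [4]. Their analysis gives no polynomial bound on the number of reductions. One might expect such a bound at least for [CHEB], whose matrix is very rigid.

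Exponentially long paths are known for other problems. After Klee and Minty [8], Murty [14] found them in parametric linear programming, and Amenta and Ziegler [1] unified many such examples. Gärtner, Jaggi and Maria [6] treated support vector machines, and Mairal and Yu [12] treated the Lasso. All of these constructions design the matrix. In the other direction, random perturbation of the matrix gives polynomial bounds for a simplex method [17, 2] and for the Lasso path [10]. Neither kind of result applies to a prescribed Vandermonde matrix.

We prove three results.

1. Take $\tau_i=i/m$, as in the tests of [16]. For each $L\ge2$ there is a fixed $n=L^{O(L)}$ such that, for infinitely many $m$, some data vector gives at least $(m/2)^{L/5}$ pieces and about half as many reductions of $t$ (Theorem 4.5). In contrast, [CHEB] can be solved in $O(m)$ operations when $n$ is fixed [13].

2. With clustered nodes and $n$ proportional to $m$, the numbers of pieces and of reductions can be $2^{\Omega(m)}$. The bound on pieces holds throughout a cube of data vectors of relative radius $1/100$ (Theorems 3.2 and 3.3).

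3. When the nodes are part of the input, a single penalty subproblem is P-complete (Theorem 3.4).

The statements about reductions assume exact arithmetic and an initial value of $t$ fixed before the data. They use the reading of the bisection rule given in (2.3). They do not depend on how the subproblems are solved.

The first result is the main one. Nested back-and-forth sweeps are familiar from [1, 8], but here only the data are available to produce them. We use the Christoffel–Darboux formula and Prouhet's sets of equal power sums to select groups of grid points that reverse the motion of the polynomial in one region without otherwise affecting that region. The other two results embed a chain of folding maps, a device related to those of [8] and of Ben-Tal and Nemirovski [5].

Section 2 gives a criterion for slow progress of the algorithm. Section 3 treats clustered nodes, and Section 4 treats the uniform grid.

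## 2 The penalty path and the algorithm.

### 2.1 Regular values of t.

All minimizers of $F$ for a given $t>0$ violate the same constraints, and each set of violated constraints occurs on an interval of $t$ [16, Section 2]. We call these intervals the *pieces* of the path. There are at most $4^m$ pieces, and $O(m^{n+1})$ when $n$ is fixed.

A *pattern* is a vector $s\in\{0,\pm1\}^m$. For $s_i\neq0$ put $\rho_i=p(\tau_i)-s_iy-b_i$. We call $t>0$ *regular with pattern $s$* if some $(p,y)$ with $y>0$ satisfies

$$\sum_{s_i\ne0}\rho_iP(\tau_i)=0\quad(P\in\Pi_n),\qquad \sum_{s_i\ne0}s_i\rho_i=t, \tag{2.1}$$

$$s_i\rho_i>0\quad(s_i\ne0),\qquad |p(\tau_i)-b_i|<y\quad(s_i=0). \tag{2.2}$$

LEMMA 2.1. *At a regular value, $(p,y)$ is the unique minimizer of $F$, and the linear system (2.1) is nonsingular.*

PROOF. By (2.2), $F$ is quadratic near $(p,y)$, and (2.1) says that its gradient vanishes. A null vector $(P,\eta)$ of the Hessian satisfies $P(\tau_i)=s_i\eta$ whenever $s_i\neq0$. The nonzero vector $\rho$ is orthogonal to $\Pi_n$, so $s$ has at least $n$ sign changes. Hence $P$ has at least $n$ zeros, which gives $P=0$ and $\eta=0$. Convexity finishes the proof. □

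We denote the minimizer by $(p_t,y_t)$. Regular values with different patterns lie in different pieces.

### 2.2 Reducing t.

Let $t$ be regular. Solving (2.1) with the same pattern and with $t'\in[0,t]$ in place of $t$ gives an affine function of $t'$, which we call the *extrapolation*. This is the segment searched in [16, Section 3.2].

Suppose that the $\rho_i$ do not all vanish at $t'=0$. Then the algorithm does not stop, and it uses Case 2 of its reduction procedure. Call a node active if one of its constraints is tight or violated. Let $\Delta(t')$ be the number of nodes whose activity at the extrapolated point differs from that at $(p_t,y_t)$. Bisection selects the next value $t'$ so that $\Delta(t')$ is about $\Delta(0)/2$. We allow any choice with

$$\tfrac14\Delta(0)\le\Delta(t')\le\tfrac34\Delta(0). \tag{2.3}$$

LEMMA 2.2. *Let $h,c>0$ and $T_1>\dots>T_N>h$, with $|T_j-T_{j+1}-h|\le h/100$. Suppose that each $I_j=[T_j-h/10,\,T_j+h/10]$ consists of regular values with one pattern, having at least $n+2$ nonzero entries. Suppose that all nodes but $m_0$ are unviolated on every $I_j$ and are of the following two kinds.*

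*(a) There are $6m_0$ probes. They satisfy*

$$p_t(\tau_i)-y_t-b_i=c\Big(\frac{T_j-t}{h}-\vartheta_i+e_{ij}(t)\Big),\qquad |e_{ij}(t)|<10^{-3}\quad(t\in I_j),$$

*where $\vartheta_i=0.95$ for half of them and $\vartheta_i=1.05$ for the others.*

*(b) Any further nodes satisfy both constraints strictly along all extrapolations from the $I_j$.*

*Then, for any $t^0>0$, an arbitrarily small perturbation of $b$ followed by a scaling gives rational data on which the algorithm started at $t^0$ makes at least $N$ reductions.*

PROOF. The hypotheses persist under small changes of $b$. If all $\rho_i$ vanish at $t'=0$, then the restriction of $b$ to at least $n+2$ nodes lies in a fixed subspace of dimension $n+1$. A rational perturbation excludes this for each of the $N$ patterns. Scaling $b$ scales $p$, $y$ and $t$ alike, so we may assume $t^0\in I_1$.

Let $t\in I_j$ with $j<N$, and put $u=(T_j-t')/h$. The function $e_{ij}$ is affine. Its extension has slope at most $0.01$ in $u$, and modulus at most $0.011$ for $|u|\le1.1$. Each probe therefore reaches its upper constraint exactly once, at a value of $u$ within $0.011$ of $\vartheta_i$. The corresponding $t'$ lies in $I_{j+1}$. The lower constraints of the probes stay satisfied, because both $y$ and $p(\tau_i)-y$ increase along the extrapolation.

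We have $6m_0\le\Delta(0)\le7m_0$. Before the first probe is reached, $\Delta\le m_0$. After the last, $\Delta\ge6m_0$. Both ranges violate (2.3). Between the two groups of probes, $3m_0\le\Delta\le4m_0$, which satisfies (2.3). So admissible values exist, and all of them lie in $I_{j+1}$. The algorithm visits every $I_j$ and stops in none. □

## 3 Clustered nodes.

### 3.1 The nodes.

Fix positive integers $k$, $a$ and $M$. We use $2k+1$ clusters, indexed by $\nu=0$ and by $\nu=(j,\sigma)$ with $1\le j\le k$ and $\sigma=\pm1$. The level $|\nu|$ is $0$ or $j$, respectively. For $x=(x_0,\dots,x_k)$ put

$$\ell_0(x)=x_0/M,\qquad \ell_{j,\sigma}(x)=x_j-\sigma a x_{j-1}.$$

Let $\varepsilon>0$ be small and $\delta=\varepsilon^{k+2}$. Define

$$q(z)=\sum_{i=0}^kx_i\delta^{i(i-1)/2}z^i,\qquad z_0=0,\qquad z_{j,\sigma}=-\sigma\delta^{1-j}/a,$$

and put $\pi_0=M$ and $\pi_{j,\sigma}=\delta^{j(j-1)/2}z_{j,\sigma}^j$. The coefficient of $x_i$ in $q(z_{j,\sigma})/\pi_{j,\sigma}$ is $(-\sigma a)^{j-i}\delta^{(i-j)(i-j+1)/2}$. Hence $q(z_\nu)/\pi_\nu=\ell_\nu(x)+O(\delta)$ as linear forms.

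Let $\omega(z)=\prod_\nu(z-z_\nu)$, and let $L_\nu$ be the Lagrange basis at the $z_\nu$. For $n=3k+2$ and $\eta>0$, the formula

$$p=\sum_\nu u_\nu L_\nu+\eta^{-1}\omega q$$

defines coordinates $(u,x)$ on $\Pi_n$. With $\chi_\nu=1/(\pi_\nu\omega'(z_\nu))$, take the $6k+3$ nodes

$$\tau_\nu^{\pm}=z_\nu\pm\eta\chi_\nu\varepsilon^{|\nu|+1},\qquad \tau^0_\nu=z_\nu-\eta\chi_\nu .$$

All quantities above other than $\eta$ are rational in $\varepsilon$, with poles at $0$ of order polynomial in $k$. We may therefore take for $\eta$ a power of $\varepsilon$, with exponent polynomial in $k$, such that the nodes are distinct for small $\varepsilon$ and Taylor's formula gives

$$p(\tau^\pm_\nu)=u_\nu\pm\varepsilon^{|\nu|+1}\ell_\nu(x)+O(\varepsilon^{k+2}),\qquad p(\tau^0_\nu)=u_\nu-\ell_\nu(x)+O(\varepsilon^{k+2}). \tag{3.1}$$

These are again estimates of linear forms. The nodes are rational when $\varepsilon$ is.

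### 3.2 Orbits and minimizers.

Any data on these nodes can be written as

$$b^\pm_\nu=\beta_\nu\mp B_\nu,\qquad b^0_\nu=\beta_\nu-Y+c_\nu,$$

where $Y$ is a reference constant. An *orbit* is a pair $(x,y)$ such that

$$x_0=M(Y-y-c_0),\qquad x_j=a|x_{j-1}|-c_{j,\sigma_j}+Y-y,\qquad \sigma_j=\operatorname{sign}x_{j-1}\ne0 .$$

It *selects* the clusters $0$ and $(j,\sigma_j)$. We call it *strict* if $0<y<B_\nu$ for all $\nu$ and

$$0<\gamma_j:=2a|x_{j-1}|-c_{j,\sigma_j}+c_{j,-\sigma_j}<2y\qquad(1\le j\le k).$$

LEMMA 3.1. *Let $(x,y)$ be a strict orbit and $t=2\sum_\nu(B_\nu-y)$. For small $\varepsilon$, the value $t$ is regular and the minimizer has coordinates $(\beta,x,y)+O(\varepsilon)$. Its pattern is $\pm1$ at $\tau^\pm_\nu$, is $1$ at the selected $\tau^0_\nu$, and is $0$ elsewhere. This holds uniformly on compact families of data and strict orbits.*

PROOF. Consider (2.1) for this pattern. By (3.1), its matrix tends to that of the quadratic form

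$$\sum_\nu\big[(u_\nu-y)^2+(u_\nu+y)^2\big]+\sum_{\nu\text{ selected}}(u_\nu-\ell_\nu(x)-y)^2 .$$

The form is positive definite because the selected $\ell_\nu$ form a triangular system. The limiting equations are solved by $(\beta,x,y)$, with $\rho_\nu^\pm=\pm(B_\nu-y)$ and with zero residual at the selected $\tau_\nu^0$. At the unselected node of level $j$, the limit of $p-y-b$ is $-\gamma_j$. Thus the solution of (2.1) is $(\beta,x,y)+O(\varepsilon)$, and (2.2) holds except possibly at the selected $\tau^0_\nu$.

Let $\rho_j$ be the residual at the selected node of level $j$, and put $\rho_{k+1}=0$. The equation of (2.1) belonging to $x_j$ reads

$$\rho_j=\varepsilon^{j+1}\sum_{|\nu|=j}(\rho^+_\nu-\rho^-_\nu)+O\big(\varepsilon^{j+2}+|\rho_{j+1}|\big).$$

Downward induction gives $\rho_j=2\varepsilon^{j+1}\sum_{|\nu|=j}(B_\nu-y)+O(\varepsilon^{j+2})>0$. □

THEOREM 3.2. *For every $k\ge1$ there are $m=6k+3$ rational nodes and a vector $\bar b$ with $\|\bar b\|_\infty=5$ such that, for $n=3k+2$ and every $b$ with $\|b-\bar b\|_\infty\le1/20$, the path has at least $2^k$ pieces.*

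PROOF. Take $a=3$, $M=20$ and $Y=4$. Define $\bar b$ by $\beta_\nu=0$, $B_\nu=5$, $c_0=0$ and $c_{j,\sigma}=3/2$. Passing to $b$ changes each $B_\nu$ by at most $1/20$ and each $c_\nu$ by at most $1/10$.

Fix any signs $\sigma_1,\dots,\sigma_k$. For $\xi\in[-1,1]$ put $y=Y-c_0-\xi/M$ and $x_k=0$, and compute backwards

$$x_{j-1}=\sigma_j\big(x_j+c_{j,\sigma_j}-Y+y\big)/3 .$$

Since $c_{j,\sigma_j}-Y+y\in[5/4,7/4]$, induction gives $\sigma_jx_{j-1}\in[1/12,11/12]$. By continuity $x_0=\xi$ for some $\xi$, and this yields an orbit with the prescribed signs. It satisfies $3.85\le y\le4.15$ and $0.3\le\gamma_j\le6$.

These orbits lie in a compact family of strict orbits. By Lemma 3.1, one rational $\varepsilon$ serves for all $b$ and all $2^k$ sign sequences. Different sequences give different patterns. □

THEOREM 3.3. *For every $k\ge3$ and $t^0>0$ there is a rational instance of* [CHEB] *with $m=42k+21$ and $n=3k+2$ on which the algorithm, started at $t^0$ and obeying (2.3), makes at least $2^{k-2}$ reductions.*

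PROOF. Take $a=2$, $Y=10$, $\beta_\nu=0$, $B_\nu=11$, $c_0=0$ and $c_{j,\sigma}=1$. Then

$$t=(4k+2)(1+x_0/M),\qquad x_j=2|x_{j-1}|-1+x_0/M .$$

If the term $x_0/M$ is dropped from the recursion, $x_{k-1}$ is a triangular wave in $x_0\in[-1,1]$, with range $[-1,1]$ and $2^{k-2}$ periods. Let $h$ be the period measured in $t$. Let the $T_j$ be the values at which a decreasing branch equals $-1/2$. On $I_j$ the wave equals

$$-\tfrac12+4(T_j-t)/h\in[-0.9,-0.1].$$

No earlier iterate vanishes there, since that would force $x_{k-1}=\pm1$. For large $M$, the true orbits on each $I_j$ are therefore strict and have constant signs.

Now take $\varepsilon$ small. The node $\tau^0_{k,+1}$ is unselected. By Lemma 3.1, the value of $p_t-y_t-b$ at this node is as close as we wish to $-2+16(T_j-t)/h$. Add $6(6k+3)$ rational probes sufficiently near it, with data $b^0_{k,+1}-2+16\vartheta_i$. On each $I_j$ their values of $p_t-y_t-b$ lie in $(-19,0)$, while $2y_t>19$. They are thus unviolated and leave the minimizers unchanged. Lemma 2.2 applies with $c=16$. □

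### 3.3 A single subproblem.

THEOREM 3.4. *Given rational nodes, data and $t>0$, and given $n$ and $i$, deciding whether the minimizers of $F$ violate the upper constraint at $\tau_i$ is P-complete under NC reductions.*

PROOF. Convex quadratic programming is in P [9]. For hardness we use the superincreasing knapsack problem, which is P-complete [7]. It asks whether an integer $W$ is a subset sum of positive integers $\alpha_1,\dots,\alpha_d$ that satisfy $\alpha_j>\sum_{i>j}\alpha_i$.

Equivalently, it asks whether $X=2W-\sum\alpha_j$ has the form $\sum\pm\alpha_j$. In such a sum the largest term determines the sign. So the answer is yes exactly when the recursion $x_j=|x_{j-1}|-\alpha_j$ takes $X$ to $0$.

Start instead from $x_0=X+1/4$. Then no iterate vanishes. Moreover, $|x_d|=1/4$ if the answer is yes, and $|x_d|\ge3/4$ otherwise. Take

$$k=d+2,\quad a=M=1,\quad c_0=-x_0,\quad c_{j,\sigma}=\alpha_j,\quad \alpha_{d+1}=\alpha_{d+2}=\tfrac12,$$

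with $\beta_\nu=0$, $Y=|X|+\alpha_1+2$ and $B_\nu=Y+1$. The orbit with $y=Y$ is strict, and it selects $(k,-1)$ exactly when the answer is yes. Lemma 3.1, with $t=4k+2$, gives the reduction for small $\varepsilon$.

It remains to bound $\varepsilon$. By Cramer's rule, the differences of nodes, the determinant of (2.1), the value of $y$ and the quantities in (2.2) are quotients of integer polynomials in $\varepsilon$. Their degrees and coefficient lengths are polynomially bounded, uniformly over patterns. A nonzero integer polynomial with coefficients bounded by $H$ has no root in $(0,1/(1+H))$. Hence $\varepsilon=2^{-Q}$ suffices, where $Q$ is a fixed polynomial in the input length. The nodes are explicit sums, products and quotients, and can be computed in NC. □

## 4 Equally spaced nodes.

On a uniform grid the nodes can no longer be placed to advantage. We shall instead choose which nodes change status together. These nodes are arranged in $L$ levels, each with $w$ groups. Switching a group reverses the velocity of the polynomial near all later levels, and leaves their mutual interaction almost unchanged. Every step of one level then makes the later levels retrace their whole history. The notation of Section 3 is not used below.

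### 4.1 Polynomials attached to a measure.

Let $\mu$ be a positive measure on $[0,1]$ that defines an inner product on $\Pi_n$, with reproducing kernel $K_\mu$. Let $u_\mu$ be the monic polynomial of degree $n$ orthogonal to $\Pi_n$. Let $v_\mu\in\Pi_n$ represent the coefficient of $\tau^{n-1}$, and let $G_\mu\in\Pi_n$ represent a functional $\Lambda$ that is fixed in Section 4.3. The Christoffel–Darboux formula [18] is

$$K_\mu(\sigma,\tau)=\frac{u_\mu(\sigma)v_\mu(\tau)-v_\mu(\sigma)u_\mu(\tau)}{\sigma-\tau}. \tag{4.1}$$

Let $\mu+\nu$ be another such measure, and let $f$ stand for any of $u$, $v$, $G$ and $K(\cdot,\sigma)$. Then $f_{\mu+\nu}-f_\mu\in\Pi_n$, and $\int f_{\mu+\nu}P\,d(\mu+\nu)=\int f_\mu P\,d\mu$ for $P\in\Pi_n$. Consequently

$$f_{\mu+\nu}-f_\mu=-\int K_{\mu+\nu}(\cdot,\tau)f_\mu(\tau)\,d\nu(\tau)=-\int K_\mu(\cdot,\tau)f_{\mu+\nu}(\tau)\,d\nu(\tau). \tag{4.2}$$

### 4.2 A limiting configuration.

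Fix $L\ge2$ and put

$$D=6L,\qquad r=10L,\qquad S=\big(1+(3D+7)r\big)^L,\qquad n=2(rS+D).$$

LEMMA 4.1. *There is a measure $\mu_*$ on $[0,1]$, with polynomial density between $1/10$ and $1/5$, whose polynomials $u,v$ have the following property. If $P,Q\in\Pi_{n/2}$ and $P=Qv^2$ at all zeros of $u$, then $P=Q=0$.*

PROOF. Start with density $1/8$. Its Gauss rule has the zeros $x_i$ of $u$ as nodes, and has weights $1/(u'(x_i)v(x_i))$. Perturb these weights. The new moments of degree less than $2n$ are those of a nearby polynomial density. This leaves $u$ unchanged and varies the numbers $V_i=v(x_i)^2$ independently.

The determinant of the $n$ equations $P(x_i)=Q(x_i)V_i$ is a polynomial in the $V_i$. It is nonzero when half of the $V_i$ are $0$ and the rest are $1$. It is therefore nonzero for a generic small perturbation. □

Given finite sets $Z_{j+1},\dots,Z_{L+1}$, let $\mathcal J_jf$ list the derivatives of $f$ of orders $0,\dots,r-1$ at all their points. Let $R_j$ be the length of this list, and put $k_j(\tau)=\mathcal J_jK_{\mu_*}(\cdot,\tau)$.

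LEMMA 4.2. *There are disjoint sets $Z_1,\dots,Z_{L+1}\subset(0,1)$, with $|Z_{L+1}|=1$ and at most $S$ points in all, and numbers $g_z,\kappa_z$ with $g_z\kappa_z>0$ and $|\kappa_z|\le1/2$, such that the following holds for $j\le L$. For each $a=0,\dots,D$ the vectors*

$$\varphi_{z,a}=\big((uk_j)^{(a)}(z),\ (vk_j)^{(a)}(z),\ g_zk_j^{(a)}(z)\big),\qquad z\in Z_j,$$

*span $\mathbb R^{3R_j}$. Moreover, $\sum_{z\in Z_j}\kappa_z\varphi_{z,0}=0$.*

PROOF. Take any point for $Z_{L+1}$, with $g_z=1$ and $\kappa_z=1/2$, and proceed downwards in $j$. Write $k=k_j$ and $R=R_j\le rS$. Let $\Omega\ge0$ be the product of $(\tau-z)^r$ over the points already chosen. The components of $k$ are a basis of the orthogonal complement $E$ of $\Omega\Pi_{n-R}$ in $\Pi_n$. We need three facts.

First, every nonzero $H\in E$ changes sign, since it is orthogonal to $\Omega$. So the vectors $k(\tau)$ positively span $\mathbb R^R$, even after finitely many $\tau$ are excluded. By Steinitz's theorem, at most $2R$ of them already do so.

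Second, the components of $k^{(a)}$ are linearly independent for $a\le D$. Indeed, an element $H\in E$ of degree less than $D$ is orthogonal to $\Omega H$, and is therefore zero.

Third, the components of $(uk,vk)^{(a)}$ are linearly independent for $a\le D$. Suppose that $f=uH_1+vH_2$ has degree less than $D$, with $H_1,H_2\in E$. The Gauss rule gives

$$\sum_i\frac{H_2(x_i)\Omega(x_i)}{v(x_i)}\,\frac{P(x_i)}{u'(x_i)}=0\qquad(P\in\Pi_{n-R}).$$

The vectors $(c_i)$ for which $\sum_i c_iP(x_i)/u'(x_i)$ vanishes on $\Pi_{n-R}$ form a space of dimension $R$. They are exactly the value vectors of polynomials in $\Pi_R$. Thus $H_2\Omega/v=Q$ at the $x_i$ for some $Q\in\Pi_R$, and so $f\Omega=Qv^2$ there. Lemma 4.1 gives $f=0$. Then $H_2$ vanishes at all $x_i$, whence $H_2=0$ and $H_1=0$.

Let $Z_j$ be a disjoint union of the following sets of new points:

- a set $Z^+$ on which $k$ positively spans;
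- for each $a$, a set $Z'_a$ of $2R$ points on which $(uk,vk)^{(a)}$ spans, together with a second such set for $a=0$;
- for each $a$, a set $Z''_a$ of $R$ points on which $k^{(a)}$ spans.

Then $|Z_j|\le(3D+7)R$, which gives the bound $S$.

Each vector $(uk,vk)(z)$ lies in the span of the others. These vectors therefore have a linear dependence $\kappa$ with no zero entry, and we scale it so that $|\kappa_z|\le1/2$. Put $g_z=\pi_z/\kappa_z$, where $\pi$ lies in the space $\mathcal K=\{\pi:\sum\pi_zk(z)=0\}$. Then $\sum\kappa_z\varphi_{z,0}=0$.

The entries of $\pi\in\mathcal K$ outside $Z^+$ can be prescribed freely. Taking $\pi=0$ on $Z_a'$ and $\pi=1$ on $Z''_a$ makes the $\varphi_{z,a}$ span. Hence they span, for all $a$, when $\pi\in\mathcal K$ is generic. By the choice of $Z^+$, the strictly positive vectors form a nonempty open subset of $\mathcal K$. Choose a generic $\pi$ in this subset. □

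We also need a polynomial $e_*$ with $0<e_*<1$ on $[0,1]$ whose orthogonal projection $G_*$ onto $\Pi_n$ satisfies, for some $A_1>0$,

$$G_*=A_1g_z+O\big((\tau-z)^r\big)\quad(z\in Z_1),\qquad \mathcal J_1G_*=0. \tag{4.3}$$

Let $\Omega\in\Pi_n$ now be the product of $(\tau-z)^r$ over all chosen points. Point evaluations and moments of $\mu_*$ are linearly independent functionals on polynomials. So there is a polynomial $\psi$ orthogonal to $\Pi_n$ and equal to $1$ at all chosen points. For small $c'>0$, the polynomial $\Omega+c'\psi$ is positive on $[0,1]$. Let $H\in\Pi_n$ be a Hermite interpolant with values $g_z$ on $Z_1$ and all other derivatives of order less than $r$ at the chosen points equal to zero. Then

$$e_*=c''(\Omega+c'\psi)+A_1H$$

has the required properties if first $c''$ and then $A_1$ is small.

### 4.3 Switching groups of nodes.

Let $w$ be a large integer. From now on, constants in $O(\cdot)$ depend only on the choices of Section 4.2. Put

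$$m_0=2w^4,\qquad A_j=A_1w^{-3(j-1)},$$

and work on the grid $\{i/m_0\}$. A set of nodes is identified with the measure that gives each of them mass $1/m_0$.

The *window* of $z\in Z_j$ is $[z,z+2^{D+1}/w]$, and it has level $j$. In each window choose $w^3$ disjoint *combs*. A comb is a progression of $2^D$ nodes of odd index with spacing $1/w$.

Let $\mu_0$ consist of all comb nodes in windows with $g_z<0$, a set $B^-$ of nodes with index divisible by $4$, and a set $B^+$ of nodes with index $2$ modulo $4$. We choose $B^\pm$ so that, for $P\in\Pi_{2n}$,

$$\Lambda(P):=\frac1{m_0}\sum_{B^-}P(\tau_i)=\int Pe_*\,d\mu_*+O\Big(\frac{\|P\|}{m_0}\Big),\qquad \int P\,d\mu_0=\int P\,d\mu_*+O\Big(\frac{\|P\|}{m_0}\Big).$$

This is possible for the following reason. The comb nodes have the same moments as a polynomial density of size $O(1/w)$. The densities required of $B^-$ and $B^+$ therefore lie in $(0,1/4)$. Choose each set so that its counting function stays within $O(1)$ of $m_0$ times the integrated density, and sum by parts. In particular, $G_{\mu_0}=G_*+O(1/m_0)$.

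To *switch* a comb node means to add it if $g_z>0$ and to remove it if $g_z<0$. Every measure obtained from $\mu_0$ by switching has the moments of $\mu_*$ up to $O(1/w)$.

Let $\gamma_j\in\mathbb R^{R_j}$ be the list with function values $g_z$ on $Z_{j+1}$ and all other entries zero.

LEMMA 4.3. *For $j=1,\dots,L$ there are disjoint groups $U_{j,0},\dots,U_{j,w-1}$ of comb nodes of level $j$ with the following property. Let $\nu_{j,l}$ be the signed measure that switches $U_{j,0},\dots,U_{j,l}$, and let $\mu_j=\mu_{j-1}+\nu_{j,0}$. Then $\mu=\mu_{j-1}+\nu_{j,l}$ satisfies*

$$\mathcal J_j\big(u_\mu,\ v_\mu,\ G_\mu/A_j\big)=\big(\mathcal J_ju,\ \mathcal J_jv,\ (-1)^lw^{-3}\gamma_j\big)+O(w^{-D}/m_0), \tag{4.4}$$

*and, on the window of each $z\in Z_j$,*

$$G_\mu/A_j=g_z+O(1/w),\qquad G_\mu^{(a)}/A_j=O(1/w)\quad(1\le a\le D). \tag{4.5}$$

PROOF. We use induction on $j$, and within it on $l$.

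Estimate (4.5) holds for $\mu_{j-1}$. For $j=1$ this follows from (4.3). For $j>1$ it follows from (4.4) at level $j-1$ and Taylor's formula, whose remainder is $O(w^{D-r})=O(w^{-4L})$. By (4.2), any switching at level $j$ changes $G$ by a polynomial of size $O(A_j/w)$. Hence (4.5) holds for every measure that occurs below.

Let $\Psi(\mu)$ be the left side of (4.4) minus its intended value. For a change $\nu$ at level $j$, formula (4.2) gives

$$\Psi(\mu+\nu)-\Psi(\mu)=-\int\Phi\,d\nu,\qquad \Phi=\big(u_\mu\tilde k,\ v_\mu\tilde k,\ G_\mu\tilde k/A_j\big),$$

where $\tilde k(\tau)=\mathcal J_jK_{\mu+\nu}(\cdot,\tau)$. By (4.5),

$$\Phi^{(a)}=\varphi_{z,a}+O(1/w)\quad\text{on the window of }z,\qquad 0\le a\le D. \tag{4.6}$$

For $1\le a\le D$, split the first $2^a$ nodes of a comb into two halves, according to the parity of the binary digit sum of their positions. This is Prouhet's partition [19]. The difference of the sums of $\Phi$ over the two halves is an iterated difference with steps $1/w,2/w,\dots,2^{a-1}/w$. It equals $\pm2^{a(a-1)/2}w^{-a}$ times an average of $\Phi^{(a)}$. Thus switching one half in place of the other changes $\Psi$ by

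$$\pm\,2^{a(a-1)/2}\,\frac{w^{-a}}{m_0}\big(\varphi_{z,a}+O(1/w)\big). \tag{4.7}$$

We now build $U_{j,l}$ from $w^2$ unused combs in each window of level $j$. Before it is switched, $\Psi=O(w/m_0)$, by the previous steps and because $w^{-3}=2w/m_0$.

In the window of $z$, provisionally switch $\lfloor|\kappa_z|w^2\rfloor$ single nodes, each from its own comb. For each $a=1,\dots,D$, also switch the even half of $\lceil w^{3/2}\rceil$ further combs and the odd half of as many others. Since $\kappa_z$ has the sign of $g_z$ and $\sum\kappa_z\varphi_{z,0}=0$, estimate (4.6) gives $\Psi=O(w^{3/2}/m_0)$.

The $\varphi_{z,0}$ span. Solving a fixed linear system and rounding, we can therefore change the numbers of single nodes by $O(w^{3/2})$ so that $\Psi=O(w^{1/2}/m_0)$. A second such adjustment gives $\Psi=O(1/m_0)$.

Suppose now that $\Psi=O(w^{1-a}/m_0)$ with $1\le a\le D$. The $\varphi_{z,a}$ span, so $O(w)$ exchanges of the form (4.7) cancel $\Psi$ up to $O(w^{-a}/m_0)$. This bound includes both the rounding and the terms $O(1/w)$. Enough combs have been reserved for either sign. After the stage $a=D$ we have (4.4). □

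A *state* is a vector $l\in\{0,\dots,w-1\}^L$. Put $\mu[l]=\mu_0+\sum_j\nu_{j,l_j}$ and $G[l]=G_{\mu[l]}$.

LEMMA 4.4. *On the window of $z\in Z_j$, $1\le j\le L+1$,*

$$G[l]=(-1)^{l_1+\dots+l_{j-1}}\,G[0,\dots,0,l_j,\dots,l_L]+O(w^{-D}). \tag{4.8}$$

*The polynomial $G[0,\dots,0,l_j,\dots,l_L]$ equals $A_j(g_z+O(1/w))$ there if $j\le L$, and $A_{L+1}+O(w^{-D})$ if $j=L+1$.*

PROOF. Let $W_j$ be the union of the windows of level at least $j$. Say that $\mu$ and $\mu'$ *agree on $W_j$ with sign $\epsilon$* if $K_\mu-K_{\mu'}=O(w^{-D})$ on $W_j\times W_j$ and $G_\mu-\epsilon G_{\mu'}=O(w^{-D})$ on $W_j$.

Agreement persists when the same switching $\nu$, supported in $W_j$, is applied to both measures. To see this, subtract the two instances of the last expression in (4.2), with the sign $\epsilon$ in the case of $G$. The supremum $X$ of the new discrepancy satisfies $X\le O(w^{-D})+O(1/w)X$.

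Next, $\mu_{j-1}+\nu_{j,l_j}$ and $\mu_j$ agree on $W_{j+1}$ with sign $(-1)^{l_j}$. For $G$ this follows from (4.4) and Taylor's formula. In the same way, their polynomials $u$ and $v$, and the first derivatives of these, differ by $O(w^{-D})$ on $W_{j+1}$. Formula (4.1) then gives the assertion for the kernels, with the mean value theorem used for two points in the same window.

By induction, $\mu_0+\sum_{i<j}\nu_{i,l_i}$ and $\mu_{j-1}$ agree on $W_j$ with sign $(-1)^{l_1+\dots+l_{j-1}}$. Adding $\sum_{i\ge j}\nu_{i,l_i}$ to both proves (4.8).

For $j\le L$, the polynomial $G$ of $\mu_{j-1}+\nu_{j,l_j}$ satisfies (4.5) and is $O(A_{j+1})$ on $W_{j+1}$. By (4.2), switching at the later levels changes it by $O(A_{j+1})$. For $j=L+1$, use (4.4) with $j=L$ and $l=0$. □

### 4.4 The data and the path.

List the $N=w^L$ states in reflected Gray code order. That is, $l_1$ runs from $0$ to $w-1$, and for each $l_1$ the remaining digits run through their own list, forwards if $l_1$ is even and backwards if it is odd. Consecutive states differ by one in a single digit. Within a block with fixed $l_1,\dots,l_{j-1}$, the remaining digits run forwards exactly when $l_1+\dots+l_{j-1}$ is even.

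Divide $[0,1]$ into $N$ equal *slots*, assign the states to them in this order, and write $l(\lambda)$ for the state at $\lambda$. Define

$$\hat q_\lambda=\int_0^\lambda G[l(\lambda')]\,d\lambda'\in\Pi_n .$$

Call the nodes of $U_{j,l}$ with $l\ge1$ *gates*, and give such a node the threshold $\theta_i=\hat q_{l/w^j}(\tau_i)$. The nodes that belong to $\mu[l]$ for every state are called *anchors*. They include $B^+$ and $B^-$.

Consider a gate of level $j$ in the window of $z$. On the first block $[0,w^{1-j}]$, Lemma 4.4 shows that $\hat q_\lambda(\tau_i)$ moves in the direction of $g_z$, at a speed of order $A_j$. It passes $\theta_i$ exactly when the gate is switched. By (4.8), it retraces this motion backwards and forwards on the later blocks, with total error $O(w^{-D})$. This has two consequences.

(A) Whenever a gate enters or leaves $\mu[l(\lambda)]$, we have $\hat q_\lambda(\tau_i)-\theta_i=O(w^{-D})$.

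(B) On the middle half of every slot, $|\hat q_\lambda(\tau_i)-\theta_i|\ge w^{-4L}$. The difference is positive exactly when the gate belongs to $\mu[l(\lambda)]$.

Put $s_i=-1$ and $e_i=1$ on $B^-$, and put $s_i=1$ and $e_i=0$ on the other anchors. For $q\in\Pi_n$ define

$$\rho_i=q(\tau_i)-\lambda e_i+f_i\quad\text{(anchors)},\qquad \rho_i=q(\tau_i)-\theta_i\quad\text{(gates in }\mu[l(\lambda)]). \tag{4.9}$$

Choose the constants $f_i$ so that $\rho$ is orthogonal to $\Pi_n$ when $\lambda=0$ and $q=0$. We may also make every $s_if_i$ as large as we wish. Indeed, $B^+$ and $B^-$ alternate more than $n$ times, so no nonzero $P\in\Pi_n$ has $s_iP(\tau_i)\ge0$ on all anchors. By Stiemke's theorem of the alternative, some vector with the strict signs $s_i$ is orthogonal to $\Pi_n$, and we add a large multiple of it.

With $q=\hat q_\lambda$, consider the functional $P\mapsto m_0^{-1}\sum\rho_iP(\tau_i)$ on $\Pi_n$. Inside a slot its derivative with respect to $\lambda$ is

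$$\int G[l]P\,d\mu[l]-\Lambda(P)=0 .$$

By (A), each of its fewer than $N$ jumps is $O(w^{-D})$. The functional is therefore $O(w^{-5L})$ throughout. Subtracting its representer with respect to $\mu[l(\lambda)]$, we obtain

$$q_\lambda=\hat q_\lambda+O(w^{-5L}),$$

for which (4.9) is exactly orthogonal to $\Pi_n$. The signs in (B) are unchanged.

For a large constant $Y$, set $y=Y-\lambda/2$ and $p=q_\lambda+y$, and choose the data

$$b_i=\begin{cases}\theta_i&\text{at gates},\\ 2Ye_i-f_i&\text{at anchors},\\ Y&\text{elsewhere}.\end{cases}$$

Take the pattern that equals $s_i$ on the anchors, $1$ on the gates in $\mu[l(\lambda)]$, and $0$ elsewhere. Its residuals are those of (4.9). On the middle half of every slot, (2.1) and (2.2) hold with

$$t=\sum s_i\rho_i=2\sum_{B^-}\big(\lambda-q_\lambda(\tau_i)-f_i\big),$$

where we used $\sum\rho_i=0$. The groups are disjoint and nonempty, so the $N$ patterns are distinct. Hence the path has at least $w^L$ pieces.

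It remains to apply Lemma 2.2. Up to an error $O(m_0w^{-5L})$, the value $t$ is a continuous function of $\lambda$ with slope $m_0(\alpha+O(1/w))$, where

$$\alpha=2\int(e_*-G_*^2)\,d\mu_*\ \ge\ 2\int(e_*-e_*^2)\,d\mu_*>0 .$$

By Lemma 4.4, on the window of level $L+1$ the value $q_\lambda(\tau)$ is a triangular wave in $\lambda$, up to $O(w^{-5L})$. Its slope on successive slots is alternately $A_{L+1}$ and $-A_{L+1}$, so its height is $A_{L+1}/N=A_1w^{-4L}$.

Let $T_1>T_2>\cdots$ be the values of $t$ at the centres of the $\lfloor N/2\rfloor$ descending slots. They all exceed $h=2\alpha m_0/N$ if the $s_if_i$ are large. With $c=2A_{L+1}/N$ we have $T_j-T_{j+1}=h(1+o(1))$ and, on this window,

$$p_t(\tau)-y_t=c\Big(\frac14+\frac{T_j-t}{h}+o(1)\Big)\qquad(t\in I_j).$$

Finally, refine the grid to $m=wm_0=2w^5$ nodes. The last window contains more than $6m_0$ new nodes. Make $6m_0$ of them probes, with data $c(1/4+\vartheta_i)$, and give all other new nodes the datum $Y$. The values of $q$ and $\lambda$ along the extrapolations do not depend on $Y$. For large $Y$, therefore, the new nodes do not disturb the $N$ patterns, and condition (b) of Lemma 2.2 holds. This establishes the main result.

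THEOREM 4.5. *For every $L\ge2$ there is an $n=L^{O(L)}$ with the following property. For all sufficiently large integers $w$ and every $t^0>0$, there are rational data on the nodes $i/m$, $i=1,\dots,m$, with $m=2w^5$, for which the penalty path of* [CHEB] *has at least $w^L$ pieces. On these data the algorithm, started at $t^0$ and obeying (2.3), makes at least $\lfloor w^L/2\rfloor$ reductions of $t$.*

## 5 Conclusions.

No polynomial in $m$ and $n$ bounds the number of pieces of the penalty path, or the number of reductions of $t$, even for the matrices used in the function approximation tests of [16]. The initial value $t^0=10^{1-n}$ recommended there for these problems is covered. Initial values computed from the data are not. With free nodes, the logarithm of the largest possible number of pieces is of exact order $m$, and small noise in the data alone does not shorten the path to polynomial length.

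The data of Theorem 4.5 are finely adjusted, and the theorem says nothing about particular functions such as $e^\tau$. We do not know whether the path on a uniform grid can be exponentially long, or whether noise in the data makes it short there. Theorem 3.4 concerns the penalty subproblem only, and leaves the parallel complexity of [CHEB] itself undecided.
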